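# A polynomial restriction of degree $r$ makes the multinomial relative frequencies Kullback–Leibler inadmissible for every $n\ge 2r+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correct prior knowledge about a multinomial distribution can increase the Kullback–Leibler risk $E\,D[\text{estimate}:\text{truth}]$ of maximum likelihood estimation, as Sheena observed for known probability sums. We determine when another estimator can use the knowledge safely, for finitely many cells with positive probabilities. If the probabilities satisfy a nontrivial polynomial equation of degree $r$, then for every sample size $n\ge 2r+1$ some estimator has strictly smaller risk than the relative frequencies at every point of the submodel. The bound does not depend on the number of cells, and the submodel may be singular or approach the boundary. Among estimators that give no mass to empty cells, $2r+1$ cannot be replaced by $2r$ for any $r$. On an arbitrary submodel, the relative frequencies can be improved for all large $n$ if and only if the submodel is not dense. The improving estimators can be chosen to match the risk of the submodel MLE up to $o(n^{-2})$ wherever the submodel is a $C^2$ manifold.

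MSC(2020) *Subject Classification*: Primary 62C15; Secondary 62H17, 62F12

## 1 Introduction

When the shape of a submodel suits the divergence used as the loss, projecting onto the submodel never moves an estimate away from the truth. This is the content of the Pythagorean inequalities of Csiszár [5] and Csiszár and Matúš [6].

Sheena [17] studied a case in which shape and divergence do not match: a multinomial distribution with known, non-overlapping sums of cell probabilities. The knowledge lowers the $n^{-1}$ term of the risk of the maximum likelihood estimator (MLE). It raises the $n^{-2}$ term if no single cell probability is known, and simulations show that the total risk can rise. Overlapping sums and nonlinear restrictions were outside that analysis.

We ask whether the fault lies with the knowledge or with maximum likelihood. Which kinds of correct knowledge can be used to lower the risk everywhere, and how many observations does this take? We work in the following framework.

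1. The distribution is multinomial, with finitely many cells of positive probability.
2. The prior knowledge is correct, and may be any set of distributions.
3. The loss is the Kullback–Leibler divergence used in [17], but any estimator is allowed.

Two situations show the difficulty.

*– Known margins –*

A census gives the column sums of a two-way table. If a column is empty in the sample, the submodel MLE must put mass on an unobserved cell, whose true probability can be arbitrarily small. Its risk is therefore unbounded on the submodel at every sample size.

*– Latent classes –*

Two responses are known to be independent within each of two unobserved classes, so all $3\times3$ minors of their table vanish. This submodel is curved and has singular points. Neither a Pythagorean inequality nor a uniform asymptotic expansion is at hand.

We now fix notation. For $p\ge1$ let
$$\Delta=\Bigl\{m=(m_0,\dots,m_p): m_i>0,\ \sum_i m_i=1\Bigr\}.$$
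Let $X=(X_0,\dots,X_p)$ be multinomial with sample size $n$ and parameter $m\in\Delta$. The MLE in the full model is the vector of relative frequencies $\widehat m=X/n$.

An estimator $\delta=\delta(X)$ takes values in the closed simplex. Its risk is
$$R(\delta,m)=E_m\,D[\delta:m],\qquad D[\delta:m]=\sum_i\delta_i\log\frac{\delta_i}{m_i}.$$
Since the loss is convex in $\delta$, nothing is gained by randomizing. The risk $R(\widehat m,m)$ is the entropy of $m$ minus the mean entropy of $\widehat m$, so it is at most $\log(p+1)$.

We call $\delta$ an *adjustment* if $\delta_i=0$ whenever $X_i=0$. The adjustments are exactly the estimators with bounded risk on $\Delta$. Indeed, an adjustment has risk at most $\sum_i nm_i\log(1/m_i)$. If instead $\delta_i(x)>0=x_i$ for some sample $x$, the risk diverges as $m_i\to0$ with the other probabilities bounded below.

A *submodel* is any nonempty set $\mathcal M\subset\Delta$. Its MLE $\widehat m^*$ is any minimizer of $D[\widehat m:\cdot\,]$ over the closure of $\mathcal M$. A point of $\mathcal M$ is *regular* if $\mathcal M$ is an embedded $C^2$ submanifold near it. We say that $\mathcal M$ *satisfies an equation of degree $r$* if a nonzero homogeneous polynomial of degree $r$ vanishes on it. Homogeneity is no restriction, because $\sum_i m_i=1$.

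Our results are as follows.

- If $\mathcal M$ satisfies an equation of degree $r$ and $n\ge2r+1$, some adjustment has strictly smaller risk than $\widehat m$ at every point of $\mathcal M$ (Theorem 1).
- For each $r$ there is such a submodel on which no adjustment improves on $\widehat m$ when $n=2r$ (Theorem 2).
- If $\mathcal M$ is dense in $\Delta$, then $\widehat m$ is admissible on $\mathcal M$ for all $n$. Otherwise it is dominated for all large $n$, by estimators whose risk equals that of $\widehat m^*$ up to $o(n^{-2})$ at each regular point (Theorem 3).
- The estimator in Theorem 1 can be chosen to improve the mean squared error as well. On a given compact subset of $\Delta$ it can also improve any finite collection of power divergences with index in $(-1,1]$ (Theorem 4).

The main tool is an exact identity. Move $\widehat m$ against an unbiased estimate of the Fisher gradient of a polynomial $Q$. To first order the risk falls by $LQ(m)$, where $L$ has the form of the generator of a jump process on $\Delta$. Improving on $\widehat m$ then becomes a matter of constructing a Lyapunov function for $L$.

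Adjustment to known margins goes back to Deming and Stephan [7] and Ireland and Kullback [11]. Asymptotic efficiency with known marginal laws was established by Bickel, Ritov and Wellner [2]. Liu et al. [13] gave non-asymptotic error bounds for raking, which require a sample size depending on the table and contain a remainder term.

In the full model, $\widehat m$ is admissible under quadratic losses (Alam [1], Olkin and Sobel [15]). Sackrowitz and Strawderman [16] found a finite sample size beyond which the order-restricted binomial MLE is, with two exceptions, inadmissible. For testing, McCormack [14] showed that the least sample size admitting an unbiased test is the least degree of a separating polynomial. We know of no earlier degree bound of this kind for domination in estimation.

Several ingredients have precedents. Unbiased estimators of zero under moment restrictions were described by Hoeffding [10]. The link between admissibility and Markov generators is due to Brown [3], with a Markov chain version by Eaton [8]. Weighted sums of iterated derivatives, which we use at singular points, are a familiar device in hypocoercivity [18]. The dense case of Theorem 3 is a short consequence of Letac's dual measure for the multinomial family [12].

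## 2 Risk reduction under a submodel

### 2.1 Adjustments generated by a polynomial

Sums involving $\log\widehat m_i$ or $1/\widehat m_i$ run over the cells with $X_i\ge1$. Every adjustment satisfies
$$D[\delta:m]=D[\widehat m:m]+\sum_i(\delta_i-\widehat m_i)\log\frac{\widehat m_i}{m_i}+D[\delta:\widehat m].\tag{1}$$

For a multi-index $\gamma$ with $|\gamma|=k\le n$, put $m^\gamma=\prod_i m_i^{\gamma_i}$ and
$$T_\gamma=\frac{\prod_i X_i(X_i-1)\cdots(X_i-\gamma_i+1)}{n(n-1)\cdots(n-k+1)} .$$
Then $0\le T_\gamma\le1$, and $T_\gamma=0$ unless $X\ge\gamma$ coordinatewise. Cancelling factorials gives
$$E_m[T_\gamma f(X)]=m^\gamma E_m[f(\gamma+X')],\tag{2}$$
where $X'$ is multinomial with sample size $n-k$.

Let $Q=\sum_\gamma q_\gamma m^\gamma$ be homogeneous of degree $k\le n-1$, and write $\|Q\|=\sum_\gamma|q_\gamma|$. With $e_i$ the $i$-th unit vector, define
$$h_i^Q=\sum_\gamma q_\gamma\,(\gamma_iT_\gamma-kT_{\gamma+e_i}),\qquad LQ(m)=E_m\sum_i h_i^Q\log\frac{\widehat m_i}{m_i}.$$
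Since $\sum_iT_{\gamma+e_i}=T_\gamma$, we have $\sum_i h_i^Q=0$. Also $h_i^Q=0$ when $X_i=0$. Writing $\vartheta_i=m_i\,\partial/\partial m_i$, we get from (2)
$$E_m h_i^Q=\vartheta_iQ(m)-km_iQ(m).\tag{3}$$

**Lemma 1.** *Let $Q\ne0$, $1\le k\le n-1$ and $0<\varepsilon\le 1/(nk\|Q\|)$. Then $\delta=\widehat m-\varepsilon h^Q$ is an adjustment, and*
$$R(\widehat m,m)-R(\delta,m)\ \ge\ \varepsilon\,LQ(m)-2\varepsilon^2nk^2\|Q\|\sum_\gamma|q_\gamma|m^\gamma .$$

*Proof.* We have $|h_i^Q|\le k\|Q\|$, and a nonzero $\widehat m_i$ is at least $1/n$. Hence $\delta$ is an adjustment. From $\log t\le t-1$,
$$D[\delta:\widehat m]\le\varepsilon^2\sum_i\frac{(h_i^Q)^2}{\widehat m_i}\le\varepsilon^2nk\|Q\|\sum_i|h_i^Q| .$$
By (2), $E_m\sum_i|h_i^Q|\le2k\sum_\gamma|q_\gamma|m^\gamma$. Now take expectations in (1). ∎

For $s\ge0$, let $m^{i,s}\in\Delta$ be obtained by multiplying $m_i$ by $e^{-s}$ and dividing all coordinates by
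$$z_i(s)=1-m_i+m_ie^{-s}.$$
The function $z_i$ is decreasing and $e^{-s}\le z_i(s)\le1$. Therefore
$$\nu_i(s):=-\frac{d}{ds}\,\frac{z_i(s)^n}{s}\ \ge\ \frac{e^{-ns}}{s^2}>0.\tag{4}$$

**Lemma 2.** *$LQ$ depends only on the values of $Q$ on $\Delta$. Thus $L$ is a linear operator on the polynomial functions on $\Delta$ of degree at most $n-1$, and it annihilates constants. If $m$ is a stationary point of such a function $Q$ on $\Delta$, then*
$$LQ(m)=\sum_{i=0}^p\int_0^\infty\bigl\{Q(m^{i,s})-Q(m)\bigr\}\,\nu_i(s)\,ds.\tag{5}$$

*Proof.* Let $Q$ be homogeneous of degree $k$, and put $\phi_i(s)=Q(m^{i,s})$. By homogeneity, $-\phi_i'(s)$ is the right side of (3) evaluated at $m^{i,s}$. Exponential tilting of the multinomial law gives
$$E_m\bigl[h_i^Qe^{-sX_i}\bigr]=z_i(s)^n\,E_{m^{i,s}}h_i^Q=-z_i(s)^n\phi_i'(s).\tag{6}$$
For $X_i\ge1$, Frullani's integral reads
$$\log\frac{\widehat m_i}{m_i}=\int_0^\infty\bigl(e^{-nm_is}-e^{-sX_i}\bigr)\frac{ds}{s}.\tag{7}$$
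Multiply by $h_i^Q$ and take the expectation, which is a finite sum. This gives
$$LQ(m)=\sum_i\int_0^\infty\bigl\{z_i(s)^n\phi_i'(s)-e^{-nm_is}\phi_i'(0)\bigr\}\frac{ds}{s},$$
and the first assertions follow.

At a stationary point, $\phi_i'(0)=0$. The difference $\phi_i(s)-\phi_i(0)$ is then bounded, and it is $O(s^2)$ at $0$. Integration by parts has no boundary terms and yields (5). ∎

### 2.2 Submodels satisfying a polynomial equation

Fix a nonzero homogeneous polynomial of degree $r\ge1$,
$$F(m)=\sum_{\alpha\in\mathcal A}f_\alpha m^\alpha,\qquad f_\alpha\neq0 .$$
Put $u(m)=\max_{\alpha\in\mathcal A}m^\alpha$, so that $0<u\le1$ on $\Delta$. Let $V$ be the linear span of the monomials $m^\alpha$, $\alpha\in\mathcal A$. Each $\vartheta_i$ maps $V$ into itself.

Formula (5) gives $L(F^2)\ge0$ on the zero set of $F$ as soon as $n\ge2r+1$. This is not yet enough. The quantity $L(F^2)$ can vanish at singular points, and near the boundary it must still be compared with the second term in Lemma 1. The next estimate, which is uniform on $\Delta$, handles both problems.

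**Lemma 3.** *Let $n\ge2r+1$. There is $c>0$, and for each $G\in V$ there is $C_G<\infty$, such that on all of $\Delta$*
$$L(G^2)\ \ge\ c\sum_i(\vartheta_iG)^2-C_G\,|G|\,u.\tag{8}$$

*Proof.* Fix $m$ and apply (5) to the function $(G-G(m))^2$:
$$L(G^2)(m)=2G(m)\,LG(m)+\sum_i\int_0^\infty\{G(m^{i,s})-G(m)\}^2\nu_i(s)\,ds.\tag{9}$$

Consider the first term. By (2), for $\alpha\in\mathcal A$,
$$\frac{L(m^\alpha)}{m^\alpha}=\sum_{i:\alpha_i\ge1}\alpha_iE\log(\alpha_i+X_i')-r\sum_i m_iE\log(\alpha_i+1+X_i'')-\sum_i(\alpha_i-rm_i)\log m_i ,$$
where $X'$ and $X''$ have sample sizes $n-r$ and $n-r-1$. Both expected logarithms lie in $[0,\log n]$, and $|\sum_i m_i\log m_i|\le\log(p+1)$. Hence, uniformly on $\Delta$,
$$L(m^\alpha)=-m^\alpha\log m^\alpha+O(u)=m^\alpha\log(1/u)+O(u).$$
The second equality uses $t\log(1/t)\le1$ for $t=m^\alpha/u\le1$. By linearity $LG=G\log(1/u)+O(u)$. Since $\log(1/u)\ge0$, we obtain $G\,LG\ge-C|G|u$ for a constant $C$ depending on $G$.

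For the integrals in (9), consider
$$P_i(t)=G(m_0,\dots,tm_i,\dots,m_p)-(1-m_i+tm_i)^rG(m).$$
This is a polynomial in $t$ of degree at most $r$, with $P_i'(1)=\vartheta_iG-rm_iG$. Moreover
$$G(m^{i,s})-G(m)=P_i(e^{-s})/z_i(s)^r .$$
By (4) and $z_i\le1$, the $i$-th integral is at least $e^{-n}\int_0^1P_i(e^{-s})^2ds$.

This last expression is a positive definite quadratic form on the polynomials of degree at most $r$. So, for some $c>0$ depending only on $n$ and $r$, it is at least
$$2c\,P_i'(1)^2\ \ge\ c(\vartheta_iG)^2-2cr^2m_i^2G^2 .$$
Sum over $i$ and use $G^2\le\|G\|\,|G|\,u$ to obtain (8). ∎

**Theorem 1.** *Let $F$ be a nonzero homogeneous polynomial of degree $r\ge1$, and let $n\ge2r+1$. There are an adjustment $\delta$ and constants $c_1,c_2>0$, depending on $F$, $p$ and $n$, such that*
$$R(\widehat m,m)-R(\delta,m)\ \ge\ c_1u(m)^2-c_2F(m)^2\qquad\text{for all }m\in\Delta.\tag{10}$$
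*In particular, $R(\delta,m)<R(\widehat m,m)$ at every $m\in\Delta$ with $F(m)=0$.*

*Proof.* Put $S_0=F^2$ and
$$S_j=\sum_{i_1,\dots,i_j=0}^p(\vartheta_{i_1}\cdots\vartheta_{i_j}F)^2,\qquad 1\le j\le r .$$
Every $S_j$ is homogeneous of degree $2r$. Lemma 3 and the Cauchy–Schwarz inequality give a constant $C>0$ with
$$LS_j\ \ge\ cS_{j+1}-Cu\sqrt{S_j},\qquad 0\le j\le r-1.\tag{11}$$

We claim that $S_r\ge c_0u^2$ for some $c_0>0$. If $|\alpha|=|\alpha'|=r$, then $\prod_i\binom{\alpha'_i}{\alpha_i}$ equals $1$ for $\alpha'=\alpha$ and $0$ otherwise. Since $\vartheta_i m^{\alpha'}=\alpha'_im^{\alpha'}$, it follows that
$$\prod_i\binom{\vartheta_i}{\alpha_i}F=f_\alpha m^\alpha\qquad(\alpha\in\mathcal A).$$
The operator on the left is a polynomial of degree $r$ in the $\vartheta_i$. On $V$ we may make it homogeneous of degree $r$, because $r^{-1}\sum_i\vartheta_i$ is the identity there. Each $m^\alpha$, $\alpha\in\mathcal A$, is therefore a fixed linear combination of the polynomials $\vartheta_{i_1}\cdots\vartheta_{i_r}F$. This proves the claim.

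Let $\eta=cc_0/(2r)$. Define weights and a polynomial by
$$b_{r-1}=1,\qquad b_{j-1}=\frac{C^2b_j^2}{4c\eta}\quad(1\le j\le r-1),\qquad Q=\sum_{j=0}^{r-1}b_jS_j .$$
For $1\le j\le r-1$ we have $b_jCu\sqrt{S_j}\le\eta u^2+cb_{j-1}S_j$. The weighted sum of the inequalities (11) therefore telescopes:
$$LQ\ \ge\ cS_r-(r-1)\eta u^2-b_0Cu|F|\ \ge\ \frac{cc_0}{4}u^2-\frac{b_0^2C^2}{cc_0}F^2 .$$

Take $\delta=\widehat m-\varepsilon h^Q$. Every monomial of $Q$ is a product of two monomials of $F$, so it is at most $u^2$. The last term in Lemma 1 is thus at most $8\varepsilon^2nr^2\|Q\|^2u^2$. A sufficiently small $\varepsilon$ gives (10). ∎

Inequality (10) also covers slightly incorrect knowledge. The gain stays positive as long as $|F|<(c_1/c_2)^{1/2}u$.

### 2.3 Sharpness of the sample size

The next proof constructs an analogue of Gaussian quadrature for $L$. The fixed point step is the argument of Hartman and Stampacchia [9].

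**Theorem 2.** *Let $r\ge1$, $n=2r$ and $p=1$. There is a set $\mathcal M$ of $r$ points of $\Delta$ such that every adjustment $\delta\ne\widehat m$ has larger risk than $\widehat m$ at some point of $\mathcal M$. This set satisfies an equation of degree $r$.*

*Proof.* Write $x=m_1$, and regard $Q$ as a polynomial in $x$ of degree at most $2r-1$. By (3), $E_xh_1^Q=x(1-x)Q'(x)$. Since $h_0^Q=-h_1^Q$,
$$LQ(x)=E_x\Bigl[h_1^Q\log\frac{X_1}{X_0}\Bigr]-x(1-x)Q'(x)\log\frac{x}{1-x}.$$
Only samples with $0<X_1<n$ contribute to the expectation, so it is a polynomial divisible by $x(1-x)$.

Put $\ell(x)=-x(1-x)\log\{x(1-x)\}$, which is positive on $(0,1)$. Then $AQ=LQ/\ell$ extends continuously to $[0,1]$, with
$$AQ(0)=Q'(0),\qquad AQ(1)=-Q'(1).$$
These values and (5) give a minimum principle. At any point where $Q$ attains its minimum over $[0,1]$, we have $AQ\ge0$. The inequality is strict if that point is interior and $Q$ is not constant.

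Let $\mathcal C\subset\mathbb R^{2r-1}$ be the compact convex set of moment vectors $(\int x^j\,d\pi)_{j=1}^{2r-1}$ of probability measures $\pi$ on $[0,1]$. By Gaussian quadrature, each $y\in\mathcal C$ is represented by a probability measure $\pi_y$ with at most $r$ atoms. This measure is unique, because a signed measure on at most $2r$ points that annihilates all polynomials of degree at most $2r-1$ is zero. The probability measures with at most $r$ atoms form a weakly compact set, so $y\mapsto\pi_y$ is continuous.

Define the continuous vector field $v_j(y)=\int A(x^j)\,d\pi_y$, $1\le j\le2r-1$. Apply Brouwer's theorem to the map sending $y$ to the Euclidean projection of $y+v(y)$ on $\mathcal C$. At a fixed point $y$,
$$v(y)\cdot(y'-y)\le0\qquad\text{for all }y'\in\mathcal C .$$
Write $\pi=\pi_y$ and $Q^\circ=\sum_jv_j(y)x^j$. Taking for $y'$ the moments of point masses shows that every atom of $\pi$ maximizes $Q^\circ$ on $[0,1]$. The minimum principle, applied to $-Q^\circ$, gives $\sum_jv_j(y)^2=\int AQ^\circ d\pi\le0$. Hence
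$$\int AQ\,d\pi=0\qquad\text{whenever }\deg Q\le2r-1.\tag{12}$$

Suppose that $\pi$ has fewer than $r$ atoms in $(0,1)$. Let $Q$ be the product of $(x-x_j)^2$ over the interior atoms $x_j$, multiplied by $x$ if $0$ is an atom and by $1-x$ if $1$ is an atom. Then $\deg Q\le2r-1$ and $AQ>0$ at every atom, contradicting (12). So $\pi$ has exactly $r$ atoms, all interior. Let $\mathcal M$ be the set of these atoms.

Let $\delta\neq\widehat m$ be an adjustment. The statistic $\widehat m_1-\delta_1$ vanishes for $X_1\in\{0,n\}$. Its mean therefore has the form $x(1-x)Q'(x)$ with $\deg Q\le n-1$. By completeness of the binomial family, $\delta=\widehat m-h^Q$. Now (1) and (12) give
$$\int\frac{R(\delta,x)-R(\widehat m,x)}{\ell(x)}\,d\pi(x)=\int\frac{E_xD[\delta:\widehat m]}{\ell(x)}\,d\pi(x)>0 .\qquad ∎$$

### 2.4 Arbitrary submodels and asymptotic efficiency

The gain in Theorem 1 may be very small. We now show that domination is compatible with the full asymptotic benefit of the submodel, and we treat knowledge of any form.

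**Theorem 3.** *Let $\mathcal M$ be a nonempty subset of $\Delta$.*

*(i) If $\mathcal M$ is dense in $\Delta$, then for every $n\ge1$ the only estimator with $R(\delta,\cdot)\le R(\widehat m,\cdot)$ on $\mathcal M$ is $\widehat m$.*

*(ii) If $\mathcal M$ is not dense, there are an integer $N$ and adjustments $\widetilde m_n$ such that*
$$R(\widetilde m_n,m)<R(\widehat m,m)\qquad\text{for all }n\ge N\text{ and all }m\in\mathcal M,\tag{13}$$
*and, at each fixed regular point $m$ of $\mathcal M$,*
$$R(\widetilde m_n,m)=R(\widehat m^*,m)+O\bigl(n^{-5/2}\log^6n\bigr).\tag{14}$$

*(iii) If $\mathcal M$ satisfies an equation of degree $r$, then (ii) holds with $N=2r+1$.*

*Proof.* (i) Risks are continuous on $\Delta$. The inequality therefore holds on all of $\Delta$, and $\delta$ is an adjustment.

The Landau law is the law of a real random variable $Y$ with $Ee^{-sY}=s^se^{-s}$ for $s>0$ (see [12, Section 4]). Take independent copies $Y_0,\dots,Y_p$, and put $\lambda_i=e^{-Y_i}$, $\Lambda=\sum_i\lambda_i$ and $m=\lambda/\Lambda$. Differentiating the Laplace transform gives $E[\lambda_i^s\log(s/\lambda_i)]=0$ for $s>0$. By (1),
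$$\Lambda^n\{R(\delta,m)-R(\widehat m,m)\}=\sum_{|x|=n}\binom nx\lambda^x\Bigl\{\sum_{i:x_i\ge1}\Bigl(\delta_i(x)-\frac{x_i}{n}\Bigr)\log\frac{x_i}{\lambda_i}+D\Bigl[\delta(x):\frac xn\Bigr]\Bigr\}.$$
Take expectations over $\lambda$. By independence, the inner sum contributes zero. The left side is nonpositive, so $\delta(x)=x/n$ for all $x$.

(ii) Write $\mu=\min_im_i$, and let $|\cdot|$ denote the $\ell_1$ norm. Every estimate has loss between $0$ and $\log(1/\mu)$.

*Step 1: a small gain everywhere.* Lemma 4 in the Appendix gives a fixed monomial $Q=m^\gamma$ of degree $k$ such that $LQ\ge(k/n)m^\gamma$ on $\mathcal M$ for all $n\ge2k$. Let $\delta^{(1)}=\widehat m-h^Q/(4kn^2)$. By Lemma 1,
$$R(\widehat m,m)-R(\delta^{(1)},m)\ \ge\ \frac{m^\gamma}{8n^3}\ \ge\ \frac{\mu^k}{8n^3}\qquad(m\in\mathcal M).\tag{15}$$

*Step 2: a guarded MLE.* Put $\rho=n^{-1/2}\log n$. Call the sample *safe* if $\min_i\widehat m_i\ge1/\log n$ and
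$$D[\widehat m^*:m']\le D[\widehat m:m']\quad\text{for all }m'\in\mathcal M\text{ with }|m'-\widehat m|\le\rho .$$
Let $\delta^{(2)}$ equal $\widehat m^*$ on safe samples and $\widehat m$ otherwise. Safe samples have no empty cells, so $\delta^{(2)}$ is an adjustment.

At $m\in\mathcal M$, the loss of $\delta^{(2)}$ can exceed that of $\widehat m$ only if $\widehat m$ takes a value $q$ with $\min_iq_i\ge1/\log n$ and $|q-m|>\rho$. For such $q$, Pinsker's inequality and the bound $\log(p+1)$ on entropy give
$$D[q:m]\ge\frac{\rho^2}{2},\qquad D[q:m]\ge\frac{\log(1/\mu)}{\log n}-\log(p+1).$$
Put $t=(k+1)\log n$, and let $n$ be so large that $t\le n/2$. Then
$$P_m(\widehat m=q)\le e^{-nD[q:m]}\le e^{-n\rho^2/4}\,(p+1)^t\mu^{k+1}.$$
There are at most $(n+1)^p$ values of $q$, and $\mu\log(1/\mu)\le1$. Hence
$$R(\delta^{(2)},m)-R(\widehat m,m)\le\zeta_n\mu^k,\qquad \zeta_n=(n+1)^p(p+1)^te^{-(\log n)^2/4}.\tag{16}$$
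The sequence $\zeta_n$ does not depend on $m$, and it decays faster than any power of $n$.

Define
$$\widetilde m_n=n^{-3}\delta^{(1)}+(1-n^{-3})\,\delta^{(2)} .$$
By convexity of the loss, (15) and (16), its gain over $\widehat m$ is at least $(n^{-6}/8-\zeta_n)\mu^k$ on $\mathcal M$. This proves (13).

*Step 3: efficiency.* Fix a regular point $m$; constants may now depend on $m$. The coordinates of $\widetilde m_n$ and $\delta^{(2)}$ differ by at most $n^{-3}$, so their losses differ by $O(n^{-3}\log n)$. By Hoeffding's inequality, $P_m(|\widehat m-m|>\rho)$ decays faster than any power of $n$. It remains to compare $\delta^{(2)}$ with $\widehat m^*$ on the event $|\widehat m-m|\le\rho$, for large $n$.

On this event $\min_i\widehat m_i\ge1/\log n$. Put $w=\widehat m-\widehat m^*$. Since
$$\tfrac12|w|^2\le D[\widehat m:\widehat m^*]\le D[\widehat m:m]=O(\rho^2),$$
the point $\widehat m^*$ is within $O(\rho)$ of $m$. An embedded submanifold is locally closed, so $\widehat m^*$ lies in the regular part of $\mathcal M$. It therefore satisfies the likelihood equation $\sum_iw_i\tau_i/\widehat m_i^*=0$ for every tangent vector $\tau$ of $\mathcal M$ at $\widehat m^*$.

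Let $m'\in\mathcal M$ with $|m'-\widehat m|\le\rho$. Then $m'-\widehat m^*=\tau+O(\rho^2)$ for a tangent vector $\tau=O(\rho)$, and so $\log(\widehat m_i^*/m_i')=-\tau_i/\widehat m_i^*+O(\rho^2)$. Uniformly in $m'$,
$$\begin{aligned}D[\widehat m:m']-D[\widehat m^*:m']&=D[\widehat m:\widehat m^*]+\sum_iw_i\log\frac{\widehat m_i^*}{m_i'}\\&=D[\widehat m:\widehat m^*]+O(|w|\rho^2).\end{aligned}\tag{17}$$
Here $D[\widehat m:\widehat m^*]$ lies between two positive multiples of $|w|^2$. An unsafe sample must therefore have $|w|=O(\rho^2)$. For such a sample, (17) with $m'=m$ shows that the losses of $\delta^{(2)}$ and $\widehat m^*$ differ by $O(\rho^4)$.

If $\mathcal M$ has dimension $p$ at $m$, then $w=0$ and the sample is safe. Otherwise choose a nonconstant vector $b$ orthogonal to the tangent space at $m$. Then $b\cdot(\widehat m^*-m)=O(\rho^2)$, so an unsafe sample has $b\cdot(\widehat m-m)=O(\rho^2)$. By the Berry–Esseen theorem, this has probability $O(\sqrt n\rho^2)$. The difference in risk is $O(\sqrt n\rho^6)$, which proves (14).

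(iii) The zero set of a nonzero homogeneous polynomial is not dense in $\Delta$, so (ii) applies. For $2r+1\le n<N$, use the adjustment of Theorem 1. ∎

A submodel defined by probability sums satisfies an equation of degree one, and all its points are regular. We obtain the following answer for the setting of [17].

**Corollary 1.** *Let $\mathcal M\ne\Delta$ be a submodel defined by known probability sums, overlapping or not. There are adjustments that have strictly smaller risk than $\widehat m$ throughout $\mathcal M$ for every $n\ge3$, and whose risk at each point of $\mathcal M$ agrees with that of the submodel MLE up to $o(n^{-2})$.*

## 3 Analysis of some examples

*– Example 1: contingency tables –*

The table lists sample sizes that suffice by Theorem 3 (iii). They do not depend on the size of the contingency table. For a particular submodel, a smaller sample may suffice.

| Prior knowledge | Degree $r$ | Sufficient $n$ |
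|---|---|---|
| Known row or column sums; marginal homogeneity | $1$ | $3$ |
| A known odds ratio; a known covariance of nonconstant row and column scores | $2$ | $5$ |
| No three-factor interaction | $4$ | $9$ |
| At most $t$ latent classes, with more than $t$ rows and more than $t$ columns | $t+1$ | $2t+3$ |

For comparison, in the $10\times6$ household table of [17], the second-order approximation favors the full-model MLE over the submodel MLE up to $n=133$.

*– Example 2: a singular submodel –*

Take a $3\times3$ table with two latent classes, and let $F$ be the determinant. The tables of rank one are singular points of $F=0$. Changing one entry of such a table leaves its rank at most two, so $F$ vanishes along every curve $m^{i,s}$.

By (5), $L(F^2)=0$ at these points. By (1), the estimator $\widehat m-\varepsilon h^{F^2}$ is then strictly worse than $\widehat m$ there, however small $\varepsilon>0$ is. The polynomial $Q=b_0S_0+b_1S_1+S_2$ in the proof of Theorem 1 removes this defect, and gives domination for every $n\ge7$.

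*– Example 3: samples that are too small –*

Take a $2\times2$ table whose row sums are known to be $1/2$, and let $n=2$. Any one cell probability can tend to zero while the others stay bounded below. An estimator that is not an adjustment therefore has unbounded risk on this submodel. An adjustment can differ from $\widehat m$ only when two different cells are observed. At the uniform table, equal weights on these two cells are the unique best choice. So for $r=1$ the bound $n\ge3$ is sharp among all estimators.

For $r=2$ and $n=4$, the set in Theorem 2 can be given explicitly. Put equal weights on the two binomial parameters with log odds $\pm\theta$. By symmetry, the conditions (12) reduce to
$$e^{\theta}(\log3-\theta)+e^{-\theta}(\log3+\theta)=0,$$
that is, $\theta\tanh\theta=\log3$. The two success probabilities are about $0.217$ and $0.783$. If the parameter is known to be one of these two, no adjustment improves on $\widehat m$ with four observations, but one does with five.

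## 4 Submodels and other divergences

We close by showing that the improvement in Theorem 1 is not tied to a single loss. The power divergences of Cressie and Read [4] are
$$D_\beta[\delta:m]=\frac{1}{\beta(\beta+1)}\Bigl(\sum_i\delta_i^{1+\beta}m_i^{-\beta}-1\Bigr),\qquad D_0=D .$$
Up to constant factors, $\beta=1$ gives Pearson's $\chi^2$ and $\beta=-1/2$ gives the squared Hellinger distance.

**Theorem 4.** *Let $F$ and $n\ge2r+1$ be as in Theorem 1. Let $\mathcal K\subset\Delta$ be compact, and let $\mathcal B\subset(-1,1]$ be finite. The adjustment in Theorem 1 can be chosen so that, in addition,*

*(a) its risk under the loss $\sum_i(\delta_i-m_i)^2$ is strictly smaller than that of $\widehat m$ at every zero of $F$ in $\Delta$;*

*(b) for every $\beta\in\mathcal B$, its risk under $D_\beta$ is strictly smaller than that of $\widehat m$ at every zero of $F$ in $\mathcal K$.*

*Proof.* For each loss, let $L'Q(m)$ be the derivative at $\varepsilon=0$ of the gain of $\widehat m-\varepsilon h^Q$. It suffices to check two facts, on $\Delta$ for (a) and on $\mathcal K$ for (b). The first is that $L'$ satisfies (8). The second is that the Taylor remainder is $O(\varepsilon^2u^2)$ when $Q$ is a fixed combination of the $S_j$. With finitely many losses we may then use common constants in (11), so one $Q$ and one $\varepsilon$ serve for all of them.

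For squared error, differentiating (6) at $s=0$ gives $E_m[h_i^Q(X_i-nm_i)]=\phi_i''(0)$. Thus $L'Q=(2/n)\sum_i\phi_i''(0)$. For $Q=G^2$ with $G\in V$,
$$\phi_i''(0)=2(\vartheta_iG-rm_iG)^2+O(|G|u)$$
uniformly on $\Delta$, which gives (8). The remainder is $\varepsilon^2E_m\sum_i(h_i^Q)^2$, and it is bounded as in Lemma 1. The case $\beta=1$ is the same, with weights $1/(2m_i)$ that are bounded above and below on $\mathcal K$.

For $0<|\beta|<1$, replace (7) by
$$\frac{(\widehat m_i/m_i)^\beta-1}{\beta}=\frac{(nm_i)^{-\beta}}{\Gamma(1-\beta)}\int_0^\infty\bigl(e^{-nm_is}-e^{-sX_i}\bigr)\frac{ds}{s^{1+\beta}} .$$
The proof of Lemma 2 then gives (5) and (9) for $L'$, with $\nu_i$ replaced by
$$-\frac{(nm_i)^{-\beta}}{\Gamma(1-\beta)}\,\frac{d}{ds}\,\frac{z_i(s)^n}{s^{1+\beta}} .$$
This kernel is positive, and it is bounded away from zero for $0<s\le1$ and $m\in\mathcal K$. On $\mathcal K$, the function $L'G$ is bounded and $u$ is bounded away from zero. Hence (8) follows as in Lemma 3. The remainder is $O(\varepsilon^2)$ uniformly on $\mathcal K$, because only coordinates with $\widehat m_i\ge1/n$ are moved. ∎

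Two questions remain open. We have not optimized the constants in (10), and the largest attainable gain in small samples is unknown. For $r\ge2$, Theorem 2 proves sharpness only among adjustments; we do not know whether estimators that put mass on empty cells can lower the general bound $2r+1$.

## Appendix

**Lemma 4.** *If $\mathcal M$ is not dense in $\Delta$, there is a multi-index $\gamma$ with $k=|\gamma|\ge1$ such that $L(m^\gamma)\ge(k/n)\,m^\gamma$ for all $m\in\mathcal M$ and all $n\ge2k$.*

*Proof.* Choose a rational point $g\in\Delta$ at Euclidean distance $\omega>0$ from $\mathcal M$. Choose $k$ so that $\gamma=kg$ has integer entries, $\min_i\gamma_i\ge96$ and $k\omega^2\ge8(6p+7)$. Put
$$d_i=\gamma_i-km_i,\qquad a_i=nm_i+d_i=\gamma_i+(n-k)m_i .$$
For $n\ge2k$ we have $\max(96,\,nm_i/2)\le a_i\le n$.

Let $B_i$ be binomial with parameters $n-k-1$ and $m_i$. Apply (2), and split off one Bernoulli trial in the term containing $T_\gamma$. This gives
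$$\frac{L(m^\gamma)}{m^\gamma}=\sum_i\Bigl\{d_i\,E\log\frac{\gamma_i+1+B_i}{nm_i}-\gamma_i(1-m_i)\,E\log\Bigl(1+\frac1{\gamma_i+B_i}\Bigr)\Bigr\}.\tag{18}$$

For a binomial variable $B$ and $t>1$,
$$E\frac1{t+B}\le\frac1{t-1+EB}.\tag{19}$$
This is clear if there are no trials. Otherwise let $B^-\le B$ omit one trial. Then
$$1=E\frac{t-1}{t-1+B}+(EB)\,E\frac1{t+B^-}\ \ge\ (t-1+EB)\,E\frac1{t+B},$$
which proves (19).

By (19) and Jensen's inequality,
$$\log(a_i-1)\le E\log(\gamma_i+1+B_i)\le\log(a_i+1).$$
So this expectation is within $2/a_i$ of $\log a_i$. By (19) again, the last expectation in (18) is at most $1/(a_i-2)\le2/a_i$. Also
$$d_i\log\frac{a_i}{nm_i}\ge\frac{d_i^2}{\max(a_i,nm_i)}\ge\frac{d_i^2}{2a_i}.$$
Since $2|d_i|\le d_i^2/4+4$, we obtain
$$\frac{L(m^\gamma)}{m^\gamma}\ \ge\ \sum_i\frac{d_i^2/2-2|d_i|-2\gamma_i}{a_i}\ \ge\ \sum_i\frac{d_i^2/4-3\gamma_i}{a_i}.$$

If $m_i<g_i/2$, then $d_i\ge\gamma_i/2$, and so $d_i^2/8\ge3\gamma_i$. If $m_i\ge g_i/2$, then $a_i\ge ng_i/2$, and so $3\gamma_i/a_i\le6k/n$. In both cases the $i$-th term is at least $d_i^2/(8n)-6k/n$. On $\mathcal M$ we have $\sum_id_i^2\ge k^2\omega^2$. Therefore
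$$\frac{L(m^\gamma)}{m^\gamma}\ \ge\ \frac{k^2\omega^2}{8n}-\frac{6(p+1)k}{n}\ \ge\ \frac kn .\qquad ∎$$

## References

[1] K. Alam. Estimation of multinomial probabilities. *Ann. Statist.* 7 (1979), 282–283.

[2] P. J. Bickel, Y. Ritov and J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19 (1991), 1316–1346.

[3] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42 (1971), 855–903.

[4] N. Cressie and T. R. C. Read. Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. Ser. B* 46 (1984), 440–464.

[5] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3 (1975), 146–158.

[6] I. Csiszár and F. Matúš. Information projections revisited. *IEEE Trans. Inform. Theory* 49 (2003), 1474–1490.

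[7] W. E. Deming and F. F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* 11 (1940), 427–444.

[8] M. L. Eaton. A statistical diptych: admissible inferences – recurrence of symmetric Markov chains. *Ann. Statist.* 20 (1992), 1147–1179.

[9] P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.* 115 (1966), 271–310.

[10] W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5 (1977), 278–291.

[11] C. T. Ireland and S. Kullback. Contingency tables with given marginals. *Biometrika* 55 (1968), 179–188.

[12] G. Letac. Duality for real and multivariate exponential families. arXiv:2104.05510 (2021).

[13] L. Liu, R. Mehta, S. Pal and Z. Harchaoui. The benefits of balance: from information projections to variance reduction. arXiv:2408.15065 (2024).

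[14] A. McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259 (2025).

[15] I. Olkin and M. Sobel. Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions. *Ann. Statist.* 7 (1979), 284–290.

[16] H. Sackrowitz and W. Strawderman. On the admissibility of the M.L.E. for ordered binomial parameters. *Ann. Statist.* 2 (1974), 822–828.

[17] Y. Sheena. Efficiency of maximum likelihood estimation for a multinomial distribution with known probability sums. arXiv:1906.05461 (2019).

[18] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202 (2009), no. 950.
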